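\documentclass[10pt]{article}

\usepackage[margin=1.0in]{geometry}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{palatino}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mA}{\mathcal{A}}

\title{The network coloring game with $\Delta+1$ colors:\\ A short proof that the Frugal strategy converges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the network coloring game, the vertices of a graph choose colors in simultaneous rounds, and each of them tries to differ from all of her neighbors. Fryganiotis, Papavassiliou and Pelekis proved that, on a graph with $n$ vertices and maximum degree $\Delta$, players who have at least $\Delta+1$ colors and follow the so-called Frugal strategy reach a proper coloring in $O(\log(n))$ expected rounds. We give a short proof of their theorem, with smaller constants. The proof follows one random color through two rounds. It uses only Jensen's inequality for the function $2^{-x}$ and the union bound.
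\end{abstract}

\noindent\emph{Keywords}: graph coloring; games on graphs; distributed algorithms; Jensen's inequality

\noindent\emph{MSC (2010)}: 05C15; 05C57

\section{Related work and main result}

\subsection{Notation}

We work with a finite simple graph $G=(V,E)$ that has $n$ vertices and maximum degree $\Delta$. The colors are the elements of $[k]=\{1,\ldots,k\}$, and a coloring of $V$ is \emph{proper} if the two ends of every edge get different colors. Logarithms are natural. For random variables $Y$ and $Y'$ we write $Y\le_{st}Y'$, and call $Y$ \emph{stochastically smaller} than $Y'$, when $\Prb(Y>x)\le\Prb(Y'>x)$ for every real $x$.

\subsection{Related work}

Simple randomized algorithms, such as those of Luby~\cite{Luby} and Johansson~\cite{Johansson}, find a proper $(\Delta+1)$-coloring in $O(\log(n))$ rounds with high probability. In these algorithms a vertex learns which of her neighbors have settled on a final color. The network coloring game, which comes from the experiments of Kearns, Suri and Montfort~\cite{KSM}, withholds that information: a vertex sees the colors of her neighbors and nothing else.

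Chaudhuri, Chung and Jamall~\cite{CCJ} showed that a logarithmic number of rounds still suffices when $k\ge\Delta+2$, using the Greedy strategy described below. Their key idea is that a vertex loses all of her conflicts with constant probability over \emph{two} consecutive rounds. Pelekis and Schauer~\cite{PelSch} improved the constants by studying an auxiliary game, played with coins whose two faces have different colors (see also~\cite{Pelekis}). Chen~\cite{Chen} adapted the argument of~\cite{CCJ} to a more general class of coloring games.

The case $k=\Delta+1$ was handled by Fryganiotis, Papavassiliou and Pelekis~\cite{FPP}, who introduced the Frugal strategy for this purpose. Their theorem is the subject of this note, and their proof is the only earlier one that we know of.

\subsection{The network coloring game: Main result}

The players are the vertices of $G$. In round $t=1,2,\ldots$ each player $v$ takes a color $c_t(v)\in[k]$. Write $\mC_t(v)$ for the set of colors that the neighbors of $v$ hold after round $t$. We call $v$ \emph{happy} after round $t$ if $c_t(v)\notin\mC_t(v)$, and \emph{unhappy} otherwise. We denote by $\tau$ the least $t$ for which $c_t$ is proper, that is, for which everybody is happy.

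\medskip
\noindent\textbf{Frugal strategy}~\cite{FPP}. Let $k\ge\Delta+1$. The colors of round $1$ are independent and uniform on $[k]$. A player who is happy after round $t$ keeps her color. A player $v$ who is unhappy after round $t$ draws $c_{t+1}(v)$, independently of the other players, uniformly from her set of \emph{available} colors
\[
\mA_t(v)=\{c_t(v)\}\cup\big([k]\setminus\mC_t(v)\big)\,.
\]
The \emph{Greedy strategy} of~\cite{CCJ} requires $k\ge\Delta+2$ and uses $[k]\setminus\mC_t(v)$ as the set of available colors.

\begin{remark}\label{rem:facts}
The sets of available colors have the following three properties.
\begin{enumerate}
\item[(a)] A color held by no neighbor of $v$ is available to $v$.
\item[(b)] An unhappy player $v$ has at least two available colors. Indeed, her own color lies in $\mC_t(v)$, and at least $k-\Delta\ge1$ colors lie outside $\mC_t(v)$.
\item[(c)] The color of a happy neighbor of $v$ is not available to $v$, because it lies in $\mC_t(v)$ and differs from $c_t(v)$. In particular, a happy player stays happy forever.
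\end{enumerate}
\end{remark}

The theorem that we reprove reads as follows.

\begin{theorem}[Fryganiotis, Papavassiliou, Pelekis {\cite[Theorem~2]{FPP}}]\label{thm:fpp}
If $k\ge\Delta+1$ and all players follow the Frugal strategy, then $\tau\le_{st}T$ for some random variable $T$ with
\[
\Exp(T)\le\frac{2}{\mu}\,(1+\log(n))\quad\text{and}\quad\Var(T)\le\frac{4n}{\mu^2}\,,
\qquad\text{where }\ \mu=-\log\Big(1-\frac{1}{2^6e^5}\Big)\,.
\]
\end{theorem}

We prove it with an explicit $T$, whose variance does not depend on $n$.

\begin{theorem}\label{thm:main}
Suppose that $k\ge\Delta+1$ and that all players follow the Frugal strategy. Let $Z$ be an exponential random variable of mean $1$. Then
\[
\tau\ \le_{st}\ T:=3+2^{11}\,(\log(n)+Z)\,.
\]
The same holds if the colors of round $1$ are prescribed arbitrarily.
\end{theorem}

Theorem~\ref{thm:main} implies Theorem~\ref{thm:fpp}. Indeed, $\mu\le 1/(2^6e^5-1)<1/9000$, so that $2/\mu>18000$, while
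\[
\Exp(T)=3+2048\,(1+\log(n))\le 2051\,(1+\log(n))\quad\text{and}\quad\Var(T)=2048^2\,.
\]

The proof in~\cite{FPP} first bounds the expected number of colors available to a player after one round, and turns this into a tail bound. It then treats the second round by a separate estimate, which splits the unhappy neighbors into two classes. It ends with a coupling and with results on the mean~\cite{LR} and the variance~\cite{Rychlik} of a maximum of dependent random variables.

Our proof needs no tail bound on the number of available colors and no splitting of the unhappy neighbors. We reveal in advance the first color that the player will try in the second round, and we show that, with constant probability, her neighbors avoid this one color in both rounds. The same one-line estimate serves for each round. The dependence between the two rounds is handled by the fact that conditioning on an event of probability at least $1/4$ multiplies the mean of a non-negative random variable by at most $4$.

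Several ingredients come from earlier work, although no earlier result is invoked. The two-round window is from~\cite{CCJ}, and the two-colored coins are from~\cite{PelSch}. Averaging by convexity over the colors not held by happy neighbors appears in~\cite[Lemma~1]{FPP}, and a similar use of Jensen's inequality in a one-round analysis can be found in~\cite[Section~4.2]{HM}. Choosing $T$ so that its tail equals the union bound is the idea behind the maximally dependent random variables of Lai and Robbins~\cite{LR}.

\section{Proof of main result}

In this section $k\ge\Delta+1$ and all players follow the Frugal strategy. We need one lemma.

\begin{lemma}\label{lem:two}
Let $v\in V$ and $t\ge1$. Given any outcome of the first $t$ rounds, player $v$ is happy after round $t+2$ with probability at least $2^{-10}$.
\end{lemma}

\begin{proof}
All probabilities are conditional on the first $t$ rounds. Suppose that $v$ has $d$ unhappy neighbors after round $t$, and let $L$ be the set of colors that none of her happy neighbors holds at that time. Then
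\[
|L|\ge k-(\Delta-d)>d\,,
\]
and $\mA_{t+1}(v)\subseteq L$ by Remark~\ref{rem:facts}(c). Without changing the law of the game, we may generate the uniform choices as follows.
\begin{itemize}
\item In each of the rounds $t+1$ and $t+2$, every currently unhappy neighbor of $v$ selects a uniformly random pair of distinct available colors, which is possible by Remark~\ref{rem:facts}(b). She paints them on the two faces of a fair coin, tosses it, and takes the color that comes up.
\item Player $v$ is handed in advance a sequence of independent uniform elements of $L$. If she is unhappy after round $t+1$, then in round $t+2$ she takes the first term of the sequence that is available to her.
\end{itemize}
Let $X$ be the first term of this sequence. For $j=1,2$, let $B_j$ be the event that no neighbor of $v$ holds the color $X$ after round $t+j$. On $B_1\cap B_2$ player $v$ is happy after round $t+2$. Indeed, either she is already happy after round $t+1$, or she takes $X$, which is available to her by $B_1$ and Remark~\ref{rem:facts}(a), and which causes no conflict by $B_2$. It thus suffices to show that $\Prb(B_1\cap B_2)\ge2^{-10}$.

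Let $D_j$ be the number of coins of round $t+j$ that have $X$ on a face. The coins of that round have at most $2d$ faces in total. They are independent of $X$, since $X$ affects nothing before the move of $v$ in round $t+2$. As $X$ is uniform on $L$, we get
\[
\Exp(D_j)\le\frac{2d}{|L|}\le2\qquad(j=1,2)\,.
\]

No neighbor who is happy after round $t$ holds $X$. Hence $B_1$ occurs exactly when each of the $D_1$ coins that carry $X$ shows its other face. Given $X$ and the painted coins of round $t+1$, this has probability $2^{-D_1}$. By Jensen's inequality,
\[
\Prb(B_1)=\Exp\big(2^{-D_1}\big)\ge2^{-\Exp(D_1)}\ge\frac14\,.
\]
Since $D_2\ge 0$, it follows that $\Exp(D_2\mid B_1)\le\Exp(D_2)/\Prb(B_1)\le8$.

Now condition on $X$, on the outcome of round $t+1$ and on the painted coins of round $t+2$. These data determine $B_1$ and $D_2$. If $B_1$ occurs, then no neighbor enters round $t+2$ holding $X$, so the conditional probability of $B_2$ is $2^{-D_2}$, as before. By Jensen's inequality again,
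\[
\Prb(B_2\mid B_1)=\Exp\big(2^{-D_2}\mid B_1\big)\ge2^{-\Exp(D_2\mid B_1)}\ge2^{-8}\,.
\]
Therefore $\Prb(B_1\cap B_2)\ge2^{-2}\cdot2^{-8}=2^{-10}$.
\end{proof}

The theorem now follows from a union bound.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $m\ge0$ be an integer. Happy players stay happy, so Lemma~\ref{lem:two}, applied with $t=1,3,\ldots,2m-1$, shows that a given player is unhappy after round $2m+1$ with probability at most $(1-2^{-10})^m\le e^{-m/2^{10}}$. This holds whatever the colors of round $1$ are. For real $x\ge1$, take $m=\lfloor(x-1)/2\rfloor\ge(x-3)/2$ and sum over the $n$ players to obtain
\[
\Prb(\tau>x)\le\Prb(\tau>2m+1)\le\min\Big\{1,\ n\,e^{-(x-3)/2^{11}}\Big\}=\Prb(T>x)\,.
\]
For $x<1$ we have $\Prb(T>x)=1$. Hence $\tau\le_{st}T$.
\end{proof}

\begin{remark}
The proof uses nothing about the sets of available colors beyond properties (a)--(c). These also hold for the Greedy strategy when $k\ge\Delta+2$. In that setting, too, we therefore have $\Prb\big(\tau\le3+2^{11}\log(n/\delta)\big)\ge1-\delta$ for every initial coloring and every $\delta\in(0,1)$, which recovers the logarithmic bound of~\cite{CCJ}.
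\end{remark}

\end{document}
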